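# A COSINE CEILING ON FLUX DESIGN FOR DISCRETE FLOW MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probability path of a discrete flow model can be generated by many fluxes, and the flux of minimal travel was recently shown to improve few-step sampling. We ask how much any choice of flux can gain. We study long sequences whose tokens share a random global attribute, which inflates the variance of a token average by a factor 1 + τ. For every probability path, flux and time grid, a K-step tokenwise sampler that follows the path on independent tokens retains at most a fraction cos^{2K}(φ/K) of this variance, where φ = arctan √τ. The bound is sharp for all K and τ: on binary codebooks it is attained by minimizing travel after averaging over the leave-one-out posterior. At high accuracy on these data, no such sampler saves more than a factor 16/π² in network evaluations over masked diffusion. On binary codebooks of size S, we also express the asymptotic cost of every symmetric conditional flux as an explicit increasing function of its squared travel. The travel-optimal flux is within 29% of the ceiling, whereas the default kinetic-optimal flux can need Θ(√log S) times as many evaluations.

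## 1 INTRODUCTION

Discrete flow models produce a token sequence by running a continuous-time Markov chain (CTMC) from noise to data (Campbell et al., 2024; Gat et al., 2024). Training fixes the marginals of this chain and leaves its probability flux open. For metric paths, the usual choice is the kinetic-optimal (KO) flux of Shaul et al. (2025). Anonymous (2026) replace it by a travel-optimal (TO) flux, bound the sampling error in terms of travel, and report better images and videos at a small number of function evaluations (NFE).

An upper bound of this kind does not say how much remains to be gained. A better flux might halve the NFE again, or remove the first-order error altogether. Existing lower bounds on the discretization error do not exclude this, since they concern a particular rate (Hayakawa et al., 2025; Wan et al., 2026). We therefore ask *what the best flux achieves with K evaluations, and whether minimal travel finds it*.

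We answer both questions for data with a global attribute, such as the overall brightness of an image, in the limit of many tokens. Tokens updated in parallel cannot coordinate their choices within a step, so the attribute varies less in the samples than in the data. We compute this loss exactly (Theorem 1) and minimize it over all paths, fluxes and grids. The result is the *cosine ceiling* (Theorem 2). A minimal-travel sampler attains it at every K (Theorem 3). The same product of cosines is known as the error of DDIM on Gaussian data (see Appendix A). Our result is that it bounds the whole design space and can be reached on a finite vocabulary.

We then locate existing samplers below the ceiling. Ancestral sampling has the same asymptotic cost for every diffusion (Proposition 1). On a metric path with a tuned grid, the flux is immaterial when the attribute is very weak or very strong (Proposition 2). In between, on binary codebooks, the cost is determined by the squared travel of the flux (Theorem 4). This shows that TO is nearly optimal, while minimizing the number of jumps alone is not enough (Corollary 2).

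## 2 Preliminaries

### 2.1 Probability paths

Clean tokens lie in $[S]$ and noisy tokens in a finite set $\mathcal X\supseteq[S]$. A *path* is a family of channels $p_t(x\mid a)$, continuous in $t\in[0,1]$, with $p_0(\cdot\mid a)=p_0$ and $p_1(\cdot\mid a)=\delta_a$. It acts independently on the $N$ tokens of a sequence. For a distribution $r$ on $[S]$, let $p_t^r=\sum_a r(a)p_t(\cdot\mid a)$. The *metric path* of a codebook with distinct embeddings $e_x$ is

$$p_t(x\mid a)\propto \exp[-\beta_t d(x,a)],\qquad d(x,a)=\|e_x-e_a\|^2, \tag{1}$$

where $\beta_t$ increases smoothly and strictly from $0$ to $\infty$.

We assume an exact denoiser. One evaluation at $(x,t)$ returns the posterior $p^i_{1|t}(\cdot\mid x)$ of every clean token. The *leave-one-out posterior* $r^i$ is the law of clean token $i$ given all the other noisy tokens. By Bayes' rule,

$$p^i_{1|t}(a\mid x)\propto r^i(a)\,p_t(x^i\mid a). \tag{2}$$

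On a metric path, $r^i$ can thus be recovered from the same evaluation.

### 2.2 Conditional fluxes

A *conditional flux* is a family $J_t(x,y\mid a)\ge0$ satisfying

$$\dot p_t(y\mid a)=\sum_{x\ne y}\big[J_t(x,y\mid a)-J_t(y,x\mid a)\big].$$

We assume that the rates $J_t(x,y\mid a)/p_t(x\mid a)$ are measurable in $t$ and bounded on compact subsets of $[0,1)$. We write $P_{t,t'}(x,y\mid a)$ for the transition kernel of this CTMC and set $P_{t,1}(x,\cdot\mid a)=\delta_a$.

Let $\mu_t=[-\dot p_t(\cdot\mid a)]_+$ and $\nu_t=[\dot p_t(\cdot\mid a)]_+$. We compare three fluxes on the metric path.

- The **KO flux** is $p_t(x\mid a)\,p_t(y\mid a)\,\dot\beta_t[d(x,a)-d(y,a)]_+$.
- A **TO flux** is an optimal coupling of $\mu_t$ and $\nu_t$ for the cost $\|e_x-e_y\|$.
- The **product flux** is $\mu_t\otimes\nu_t/\|\mu_t\|_1$. It has the same minimal jump intensity as TO but ignores locality (Anonymous, 2026; Guo et al., 2026).

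## 3 Problem and Motivation

### 3.1 Data with a global attribute

Fix a distribution $q$ on $[S]$ with full support, and a feature $g$ with $\mathbb E_qg=0$ and $\mathbb E_qg^2=1$. For $|\theta|\le\theta_0:=1/(2\|g\|_\infty)$, let $q_\theta=(1+\theta g)\,q$. *Attribute data of strength* $\tau>0$ are generated by drawing $\theta$ with density proportional to

$$(1-\theta^2/\theta_0^2)^{b-1},\qquad b=N\theta_0^2/(2\tau), \tag{3}$$

and then drawing $N$ tokens independently from $q_\theta$. Under this symmetric Beta law, $\sqrt N\theta\Rightarrow\mathcal N(0,\tau)$. Hence

$$M(x)=N^{-1/2}\sum_{i=1}^N g(x^i)$$

converges to $\mathcal N(0,1+\tau)$ under the data, whereas independent tokens would give variance $1$. Throughout,

$$\phi=\arctan\sqrt\tau\in(0,\pi/2).$$

### 3.2 Samplers that follow the path

A *tokenwise sampler* uses a grid $0=t_0<\dots<t_K=1$ and starts from $X_0\sim p_0^{\otimes N}$. At step $k$ it evaluates the denoiser at $(X_k,t_k)$. Each token then moves independently, token $i$ according to a Markov kernel $Q_k^{r^i}(X_k^i,\cdot)$. We require only that $\theta\mapsto Q_k^{q_\theta}$ be Lipschitz. The path, the grid and the kernels may all be tuned to $q$, $g$ and $\tau$.

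The sampler is *path-following* if it has the prescribed marginals on independent tokens, that is,

$$p^r_{t_k}Q_k^r=p^r_{t_{k+1}}\qquad\text{for all }k\text{ and all }r\text{ with full support}. \tag{4}$$

Every conditional flux defines such a sampler. Token $i$ draws $\hat a\sim p^i_{1|t_k}(\cdot\mid X_k)$ and moves by $P_{t_k,t_{k+1}}(X^i_k,\cdot\mid\hat a)$. By (2), its kernel is

$$Q_k^r(x,y)=\sum_a\frac{r(a)\,p_{t_k}(x\mid a)}{p^r_{t_k}(x)}\,P_{t_k,t_{k+1}}(x,y\mid a). \tag{5}$$

This satisfies (4), with a Lipschitz constant depending only on $\|g\|_\infty$. The same is true for any kernel $P$ that carries $p_{t_k}(\cdot\mid a)$ to $p_{t_{k+1}}(\cdot\mid a)$.

Anonymous (2026) identify errors due to the scheduler, to the limit of one jump per step, and to inexact landing. The sampler (5) has none of these, and it uses no additional evaluations. Its only error is that a token cannot see the other tokens move during a step. This is the error that their analysis bounds by travel, and the one we study.

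## 4 The Cosine Ceiling

### 4.1 The exact loss of variance

Write $p_k=p^q_{t_k}$, and let $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ refer to $L^2(p_k)$. Define

$$m_k(x)=\frac{\sum_aq(a)g(a)\,p_{t_k}(x\mid a)}{p_k(x)},\qquad u_k=1+\tau\|m_k\|_k^2,\qquad T_k=Q_k^q .$$

Here $m_k$ is the estimate of $g$ from one noisy token, so $m_0=0$ and $m_K=g$. The kernel $T_k$ acts on functions by $T_kf(x)=\sum_yT_k(x,y)f(y)$. Starting from $f_K=g$, define backwards

$$w_k=\langle f_{k+1},m_{k+1}\rangle_{k+1}-\langle T_kf_{k+1},m_k\rangle_k,\qquad f_k=T_kf_{k+1}+\frac{\tau w_k}{u_k}\,m_k . \tag{6}$$

The function $f_k$ describes how a token at step $k$ influences the final value of $M$. The number $s_k=\langle f_k,m_k\rangle_k$ measures progress, with $s_0=0$ and $s_K=1$.

**Theorem 1 (Exact loss).** *For every path-following sampler, $M(X_K)\Rightarrow\mathcal N(0,(1+\tau)\rho)$ as $N\to\infty$, where*

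$$1-\rho=\sin^2\phi\,\sum_{k=0}^{K-1}u_k\,(s_{k+1}-s_k)^2. \tag{7}$$

*Moreover, $\mathbb E\,M(X_K)^2=(1+\tau)\rho+O(N^{-1/2})$, with a constant depending only on $K$, $\tau$, $\|g\|_\infty$, $|\mathcal X|$ and the Lipschitz constant.*

We call $\rho$ the *retention* of the sampler. The error term is uniform over conditional fluxes and grids, so these may also depend on $N$. All proofs are in Appendix B.

### 4.2 The bound for all paths and fluxes

By (7), a sampler should make its progress early, while $u_k$ is small. A weak signal $m_k$, however, can carry only limited progress. This trade-off has an exact solution.

**Theorem 2 (Cosine ceiling).** *For every path, every $q$ and $g$, and every path-following sampler with $K$ steps,*

$$\rho\le\cos^{2K}(\phi/K). \tag{8}$$

The proof associates with the sampler an angle that must turn from $0$ to $\phi$. A step that turns it by $\alpha$ multiplies the retention by at most $\cos^2\alpha$. As $\tau\to\infty$, the ceiling tends to $0.53$, $0.73$, $0.86$ and $0.93$ for $K=4,8,16,32$.

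The ceiling also yields a bound in total variation for tokenwise samplers, whether or not they satisfy (4).

**Corollary 1 (Sampling error).** *Every tokenwise sampler with $K$ steps has one of the following two properties.*

*(i) On some i.i.d. data, the total variation distance between its law and the prescribed marginal tends to $1$ at some grid time as $N\to\infty$.*

*(ii) On attribute data, its final total variation error has limit inferior at least $0.48\,(1-\cos^K(\phi/K))$. On $n$ independent blocks of attribute data, the limit inferior is at least $1-\cosh(\phi^2/2K)^{-n/2}$.*

Thus no flux removes the error of order $1/K$, and $n$ independent attributes require $K=\Omega(\phi^2\sqrt n)$ evaluations.

### 4.3 Minimal travel attains the ceiling

The TO flux minimizes travel for each clean token and then averages over the posterior. Moves toward different clean tokens can offset each other, and the sampler still performs them. We therefore reverse the order. The **leave-one-out TO sampler** takes $Q_k^r$ to be the kernel of an optimal coupling of $p^r_{t_k}$ and $p^r_{t_{k+1}}$ for the cost $\|e_x-e_y\|$. It satisfies (4) and uses one evaluation per step. Cancelling flux after averaging is an idea of Zhang et al. (2023) and Gourevitch et al. (2026).

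By the *binary model* we mean the metric path on the codebook $\{\pm1\}^D$, with $q$ uniform and $g(a)=a_1$ the first bit. This codebook, of size $S=2^D$, is the one used in lookup-free quantization (Yu et al., 2024). In the time variable $\kappa=\tanh(2\beta)\in[0,1]$, the path is

$$p_\kappa(x\mid a)=\prod_{j=1}^D\frac{1+\kappa x_ja_j}{2}. \tag{9}$$

**Theorem 3 (Sharpness).** *In the binary model, for all $D$, $K$ and $\tau$, the leave-one-out TO sampler on the grid $\kappa_k=\tan(k\phi/K)/\tan\phi$ has $\rho=\cos^{2K}(\phi/K)$.*

On these data, no other path-following sampler does better, even with a model retrained on another path.

## 5 Theoretical Analysis of Existing Fluxes

To compare fluxes, we give each its best grid. Let $\rho_K^\star$ be the supremum of the retention over grids with $K$ steps. When the limit exists, define the *length* $L$ by

$$L^2=\lim_{K\to\infty}K(1-\rho_K^\star).$$

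Retention $1-\epsilon$ then costs $(1+o(1))L^2/\epsilon$ evaluations as $\epsilon\to0$. Theorem 2 gives $L\ge\phi$.

We call a path a *diffusion* if, for all $t<t'$, there is a kernel $F$ independent of $a$ with $p_t(\cdot\mid a)=p_{t'}(\cdot\mid a)F$. Its *ancestral sampler* is (5) with $P_{t,t'}(x,y\mid a)=p_{t'}(y\mid a)F(y,x)/p_t(x\mid a)$. Masked and uniform diffusion are examples.

**Proposition 1 (Diffusions).** *For every diffusion and every $q$ and $g$, the ancestral sampler has $L=2\tan(\phi/2)$.*

The saving in NFE over masked diffusion is therefore at most $(2\tan(\phi/2)/\phi)^2<16/\pi^2\approx1.62$. The next result shows when the flux of a metric path can matter.

**Proposition 2 (Weak and strong attributes).** *For every codebook and every conditional flux on its metric path:*

*(a) $\rho_K^\star\ge1-\tan^2\phi/K$;*

*(b) if $\mathbb E_q[g(a)e_a]\ne0$, then $\rho_K^\star\to\cos^{2K}(\pi/2K)$ as $\tau\to\infty$, for each $K$.*

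By (a), every such length lies in $[\phi,\tan\phi]$, and the ratio of these endpoints tends to $1$ as $\tau\to0$. By (b), every flux reaches the ceiling as $\tau\to\infty$. For intermediate $\tau$ in the binary model, the position of a flux in this interval is determined by its travel.

Call a flux *symmetric* if it is unchanged when an isometry of the cube is applied to $x$, $y$ and $a$ together. Its *squared travel intensity* is

$$\Gamma(\kappa)=\frac1{2D}\sum_{x,y}\|x-y\|^2J_\kappa(x,y\mid a).$$

**Theorem 4 (Travel law).** *In the binary model, every symmetric conditional flux with $\int_0^1\Gamma<\infty$ has length*

$$L=\phi+\int_0^1\frac{\tau^{3/2}\kappa^2}{1+\tau\kappa^2}\big(1-e^{-A(\kappa)}\big)\,d\kappa,\qquad A(\kappa)=\int_\kappa^1\frac{\Gamma(v)}{1+\tau v^2}\,dv. \tag{10}$$

The right side increases with $\Gamma$, from $\phi$ at zero travel to $\tan\phi$ at infinite travel. Two fluxes with the same $\Gamma$ have the same length, however often they jump.

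**Corollary 2 (TO versus KO).** *In the binary model:*

*(a) Every symmetric TO flux has $\Gamma\equiv1$ and minimizes $L$ among the fluxes of Theorem 4. For all $D$ and $\tau$, $L_{\rm TO}^2<1.29\,\phi^2$.*

*(b) For fixed $\tau$, the lengths of the KO flux and the product flux tend to the worst possible value, $\tan\phi$, as $D\to\infty$.*

*(c) $\sup_\tau L_{\rm KO}^2/L_{\rm TO}^2=\Theta(\sqrt D)=\Theta(\sqrt{\log S})$.*

## 6 Comparison of Samplers

Table 1 collects the results for the binary model. TO and the product flux have the same jump intensity, so the difference between them is due to locality alone.

Table 1: Lengths in the binary model. The NFE needed for a given high retention is proportional to $L^2$. Limits are taken as $D\to\infty$.

| Sampler | Squared travel $\Gamma(\kappa)$ | Length $L$ |
|---|---|---|
| Leave-one-out TO | – | $\phi$ (optimal) |
| TO | $1$ | at most $\frac{17}{15}\phi$ |
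| Ancestral, any diffusion | – | $2\tan(\phi/2)$ |
| Product flux | $\sim\sqrt{D(1-\kappa^2)/2\pi}$ | $\to\tan\phi$ |
| KO | $\sim\sqrt{D(1-\kappa^2)/\pi}$ | $\to\tan\phi$ |

### 6.1 Further Analysis

**Leaving the path.** Condition (4) cannot be dropped from Theorem 2. Take $D=1$, $K=2$ and $\kappa_1=1/2$, and let the first step do nothing. In the second step, write $r^i=q_{\theta^i}$ and flip token $i$ with probability $|\theta^i|$ if its sign is opposite to that of $\theta^i$. The output is exact on independent tokens. On attribute data, estimate (13) below gives $M(X_2)=\frac{4+3\tau}{4+\tau}M(X_0)+o_P(1)$. At $\tau=1$ the retention is $0.98$, while the ceiling is $0.73$. A sampler can thus pass the ceiling by changing the intermediate marginals, which no choice of flux does.

**Scope.** Our results assume an exact denoiser and take $N\to\infty$ first. They concern attribute data, and on other data the gaps between samplers may be larger. The one-jump Euler update and the row-Sinkhorn relaxation of Anonymous (2026) do not satisfy (4) in general, so Corollary 1 applies to them but Theorem 2 does not. Multistep methods and rules that compare confidence across positions are not tokenwise. The gap in Corollary 2(c) grows slowly: at $D=17$, the KO flux still has $\Gamma\le3$.

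## 7 Conclusion

We determined how much of a global attribute's variance a path-following discrete flow sampler can retain with $K$ evaluations. The optimum over all paths, fluxes and grids is $\cos^{2K}(\phi/K)$. On binary codebooks, minimal travel attains it when applied to the leave-one-out marginal, and comes within 29% in asymptotic NFE when applied conditionally. Larger gains on these data require a sampler that leaves the path, keeps memory, or coordinates its tokens.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently verified.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All numerical values are evaluations of the stated formulas, and the proofs are given in Appendix B.

## A Related Work

**Choosing the flux.** Campbell et al. (2024) noted that a path admits many rates. Shaul et al. (2025) select one by kinetic energy and Anonymous (2026) by travel. Guo et al. (2026) select finite-time conditional couplings with the fewest token changes. Their sampler has the form (5), so Theorem 2 applies to it. Zhang et al. (2023) and Gourevitch et al. (2026) cancel opposing fluxes in the marginal rate. The latter also show that a scheme which freezes the leave-one-out denoiser is exact on factorized data. Their deterministic sampler carries continuous auxiliary variables and lies outside our class. These works optimize a measure of movement. To our knowledge, the smallest output error over all fluxes had not been determined.

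**Errors of parallel samplers.** The closest lower bound is that of Hayakawa et al. (2025), who prove an $\Omega(1/K)$ error for the ancestral sampler on a two-token example with a uniform grid. Wan et al. (2026) bound the one-step path-space error of the Euler sampler from below. Theorem 2 holds for all paths, fluxes and grids, and is sharp at every $K$. Lavenant & Zanella (2025) and Secchi & Zanella (2026) optimize schedules for masked diffusion, the latter also on exchangeable mixtures. Our optimization over grids uses the Cauchy–Schwarz argument that is standard in schedule design. Chen & Wang (2026) study separations between types of diffusion.

**Gaussian diffusions.** On Gaussian data, DDIM multiplies the standard deviation by a product of cosines. This follows from the angular form of Salimans & Ho (2022) and is stated, for example, by Li & Wang (2026). The recursion in our proof of Theorem 3 is the same one. Hurault et al. (2026) expand the errors of Gaussian samplers and tune their stochasticity. They show that the Euler–Maruyama scheme, which is not exact on product data, can cancel its first-order covariance error. Obzherin & Khrulkov (2026) study local Euler errors of continuous velocity fields with the same marginals. Our reduction to a Gaussian limit is in the spirit of local asymptotic normality (van der Vaart, 1998), and we prove it directly.

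## B Proofs

### B.1 Proof of Theorem 1

Implicit constants depend only on the quantities listed in the theorem. We have $p_{t_k}^{q_\theta}=(1+\theta m_k)p_k$ with $|\theta m_k|\le\frac12$. By (4), every token of $X_k$ therefore lies in the support of $p_k$. By (6), each $f_k$ is $O(1)$ and has mean zero under $p_k$.

Let $\hat p_k$ be the empirical distribution of the tokens of $X_k$, and set

$$U_k=1+\sqrt N\|\hat p_k-p_k\|_1\le3\sqrt N,\qquad Y_k(f)=N^{-1/2}\sum_if(X_k^i).$$

For every function $f$,

$$\big|Y_k(f)-\sqrt N\,\mathbb E_{p_k}f\big|\le\|f\|_\infty U_k. \tag{11}$$

**Step 1: the denoiser.** Since $q_\theta$ is affine in $\theta$, we have $r^i=q_{\theta^i}$ with $\theta^i=\mathbb E'\theta$. Here $\mathbb E'$ refers to the density proportional to $\omega^{b-1}e^{\ell}$, where

$$\omega(\theta)=1-\theta^2/\theta_0^2,\qquad \ell(\theta)=\sum_{j\ne i}\log\big(1+\theta m_k(X_k^j)\big).$$

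The functions $\omega^be^\ell$ and $\theta\omega^be^\ell$ vanish at $\pm\theta_0$, and $b\omega'=-N\theta/\tau$. Integrating their derivatives gives

$$\frac N\tau\,\mathbb E'\theta=\mathbb E'[\omega\ell'],\qquad\frac N\tau\,\mathbb E'\theta^2=\mathbb E'[\omega(1+\theta\ell')]. \tag{12}$$

Concavity of $\ell$ gives $\theta\ell'(\theta)\le\theta\ell'(0)$, and (11) gives $\ell'(0)=O(\sqrt NU_k)$. Hence $\zeta=(N\mathbb E'\theta^2)^{1/2}$ satisfies $\zeta^2\le\tau+O(U_k\zeta)$, so $\zeta=O(U_k)$.

Expanding $\ell'$ and applying (11) to $m_k^2$,

$$\omega(\theta)\ell'(\theta)=\sqrt N\,Y_k(m_k)-N\theta\|m_k\|_k^2+O\big(1+\sqrt NU_k|\theta|+N\theta^2\big).$$

The remainder has $\mathbb E'$-mean $O(U_k^2)$. The first identity in (12) now yields, for every $i$ and every state,

$$\sqrt N\,\theta^i=\frac\tau{u_k}Y_k(m_k)+O(U_k^2/\sqrt N). \tag{13}$$

In particular, $\theta^i=O(U_k/\sqrt N)$ and $\theta^i-\theta^1=O(U_k^2/N)$.

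**Step 2: one update.** Let $f=O(1)$ have mean zero under $p_{k+1}$. Write $Q^\theta=Q_k^{q_\theta}$ and

$$w(f)=\langle f,m_{k+1}\rangle_{k+1}-\langle T_kf,m_k\rangle_k.$$

Condition (4) gives $\langle1+\theta m_k,Q^\theta f\rangle_k=\theta\langle f,m_{k+1}\rangle_{k+1}$. Since $\|Q^\theta f-T_kf\|_\infty=O(|\theta|)$ and $\mathbb E_{p_k}T_kf=0$,

$$\mathbb E_{p_k}[Q^\theta f-T_kf]=\theta\,w(f)+O(\theta^2).$$

The conditional mean of $Y_{k+1}(f)$ is $N^{-1/2}\sum_iQ^{\theta^i}f(X_k^i)$. Replace each $\theta^i$ by $\theta^1$, apply (11) to $Q^{\theta^1}f-T_kf$, and then use (13). Each operation costs $O(U_k^2/\sqrt N)$, so

$$\mathbb E[Y_{k+1}(f)\mid X_k]=Y_k\Big(T_kf+\frac{\tau w(f)}{u_k}m_k\Big)+O(U_k^2/\sqrt N). \tag{14}$$

The tokens move independently. Replacing each $\theta^i$ by $0$ and using (11) gives

$$\operatorname{Var}[Y_{k+1}(f)\mid X_k]=\|f\|_{k+1}^2-\|T_kf\|_k^2+O(U_k/\sqrt N). \tag{15}$$

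**Step 3: the limit.** Given $X_k$, the deviation of $Y_{k+1}(f)$ from its mean is a sum of $N$ independent centered terms of size $O(N^{-1/2})$. Its fourth moment is thus $O(1)$. The mean (14) is $O(U_k)$. Taking $f=\mathbf 1_{\{y\}}-p_{k+1}(y)$ for each $y$, induction on $k$ gives $\mathbb EU_k^4=O(1)$.

Let $\xi_k$ be this deviation for $f=f_{k+1}$. By (6) and (14),

$$M(X_K)=Y_0(f_0)+\sum_{k<K}\xi_k+O_{L^2}(N^{-1/2}).$$

The $\xi_k$ are martingale differences. By (15), their conditional variances are $\sigma_k^2+O(U_k/\sqrt N)$, where

$$\sigma_k^2=\|f_{k+1}\|_{k+1}^2-\|T_kf_{k+1}\|_k^2\ge0.$$

Since the summands of $\xi_k$ are $O(N^{-1/2})$, its conditional characteristic function converges in $L^1$ to that of $\mathcal N(0,\sigma_k^2)$. Successive conditioning gives the Gaussian limit, and orthogonality gives the second-moment estimate, with

$$(1+\tau)\rho=\|f_0\|_0^2+\sum_k\sigma_k^2. \tag{16}$$

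**Step 4: the loss.** Pairing (6) with $m_k$ gives $s_k=s_{k+1}-w_k+w_k(u_k-1)/u_k$, that is,

$$\Delta_k:=s_{k+1}-s_k=w_k/u_k. \tag{17}$$

Hence $T_kf_{k+1}=f_k-\tau\Delta_km_k$, and

$$\|T_kf_{k+1}\|_k^2=\|f_k\|_k^2-2\tau\Delta_ks_k+\tau(u_k-1)\Delta_k^2.$$

For $V_k=\|f_k\|_k^2+\tau s_k^2$, it follows that

$$V_{k+1}-V_k=\sigma_k^2+\tau u_k\Delta_k^2. \tag{18}$$

We have $V_0=\|f_0\|_0^2$ and $V_K=1+\tau$. Summing (18) and comparing with (16) proves (7), since $\tau/(1+\tau)=\sin^2\phi$. □

### B.2 Proof of Theorem 2

Set

$$y_k=\sqrt\tau\,s_k,\qquad \delta_k=u_k(y_{k+1}-y_k)^2,\qquad W_k=1+\tau-\sum_{j\ge k}\delta_j.$$

Then $\rho=W_0/W_K$ by (7), and $W_k\ge V_k$ by (18). We may assume $W_0>0$.

By Cauchy–Schwarz, $y_k^2\le(u_k-1)\|f_k\|_k^2$. Adding $(u_k-1)y_k^2$ to both sides gives

$$u_ky_k^2\le(u_k-1)V_k\le(u_k-1)W_k. \tag{19}$$

We can therefore define $\psi_k,\alpha_k\in[0,\pi/2)$ by

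$$\sin\psi_k=\frac{|y_k|}{\sqrt{W_k}},\qquad\cos^2\alpha_k=\frac{W_k}{W_{k+1}}.$$

Then $\psi_0=0$, $\psi_K=\phi$ and $\sin^2\alpha_k=\delta_k/W_{k+1}$. Inequality (19) says that $u_k^{-1/2}\le\cos\psi_k$. Dividing $|y_{k+1}|\le|y_k|+\sqrt{\delta_k/u_k}$ by $\sqrt{W_{k+1}}$, we obtain

$$\sin\psi_{k+1}\le\sin\psi_k\cos\alpha_k+\cos\psi_k\sin\alpha_k=\sin(\psi_k+\alpha_k).$$

If $\psi_k+\alpha_k\le\pi/2$, this implies $\psi_{k+1}\le\psi_k+\alpha_k$. Otherwise the same inequality is trivial. Thus $\sum_k\alpha_k\ge\phi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

$$\rho=\prod_k\cos^2\alpha_k\le\cos^{2K}\Big(\frac1K\sum_k\alpha_k\Big)\le\cos^{2K}(\phi/K).\qquad\square$$

### B.3 Proof of Corollary 1

Suppose (4) fails for some $r$, and let $k$ be the first step at which it fails. On the data $r^{\otimes N}$, every leave-one-out posterior equals $r$. The tokens of $X_{k+1}$ are then i.i.d. with a law other than $p^r_{t_{k+1}}$, and the law of large numbers gives (i).

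Otherwise Theorems 1 and 2 apply. Total variation cannot increase under the map $M$, and it is lower semicontinuous under weak convergence. The limit inferior of the error is thus at least $\mathrm{TV}(\mathcal N(0,\rho),\mathcal N(0,1))$. Testing on $[-\sqrt\rho,\sqrt\rho]$ bounds this below by

$$\sqrt{2/(\pi e)}\,(1-\sqrt\rho)\ge0.48\,\big(1-\cos^K(\phi/K)\big).$$

Independent blocks evolve independently under a tokenwise sampler. The Hellinger affinity of $\mathcal N(0,\rho I_n)$ and $\mathcal N(0,I_n)$ is $(2\sqrt\rho/(1+\rho))^{n/2}$. Since $\sqrt\rho\le e^{-\phi^2/2K}$, it is at most $\cosh(\phi^2/2K)^{-n/2}$. Total variation is at least one minus the affinity. □

### B.4 Proof of Theorem 3

In the binary model, $p_k$ is uniform, $m_k=\kappa_kg$ and $u_k=1+\tau\kappa_k^2$. Whenever $T_kg=\lambda_kg$ for all $k$, recursion (6) gives $f_k=c_kg$ with $c_K=1$ and

$$w_k=c_{k+1}(\kappa_{k+1}-\lambda_k\kappa_k),\qquad c_k=c_{k+1}\frac{\lambda_k+\tau\kappa_k\kappa_{k+1}}{1+\tau\kappa_k^2}. \tag{20}$$

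Let $\theta\ge0$; the other sign is symmetric. Every coupling $(x,y)$ of $(1+\theta\kappa_kg)p_k$ and $(1+\theta\kappa_{k+1}g)p_{k+1}$ satisfies

$$\mathbb E\|x-y\|\ge\mathbb E(y_1-x_1)=\theta(\kappa_{k+1}-\kappa_k).$$

Equality holds exactly when the only move is to change the first bit from $-1$ to $+1$. There is exactly one such coupling, and it makes this change with probability $\theta(\kappa_{k+1}-\kappa_k)/(1-\theta\kappa_k)$. So $Q_k^{q_\theta}$ is Lipschitz in $\theta$, and $T_k$ is the identity.

Put $\alpha=\phi/K$, so that $\sqrt\tau\kappa_k=\tan(k\alpha)$. With $\lambda_k=1$, the factor in (20) is

$$\frac{1+\tan(k\alpha)\tan((k+1)\alpha)}{1+\tan^2(k\alpha)}=\cos\alpha\,\frac{\cos(k\alpha)}{\cos((k+1)\alpha)}. \tag{21}$$

Hence $c_0=\cos^K\alpha/\cos\phi$. By (16), $\rho\ge c_0^2\cos^2\phi=\cos^{2K}\alpha$, and Theorem 2 gives equality. □

### B.5 Proof of Proposition 1

For the ancestral sampler, $T_k(x,y)=p_{k+1}(y)F(y,x)/p_k(x)$, so $T_km_{k+1}=m_k$. Backward induction in (6) gives $f_k=(1+\tau)m_k/u_k$.

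Let $z_k=u_k^{-1/2}$. As a function of time, $z$ is continuous, and it is nonincreasing because $T_k$ is an $L^2$ contraction. It runs from $1$ to $\cos\phi$. We have $s_k=(1-z_k^2)/\sin^2\phi$, so (7) becomes

$$1-\rho=\frac1{\sin^2\phi}\sum_k(z_k-z_{k+1})^2\Big(1+\frac{z_{k+1}}{z_k}\Big)^2.$$

Equally spaced $z_k$ give

$$K(1-\rho)\le\frac{4(1-\cos\phi)^2}{\sin^2\phi}=4\tan^2(\phi/2).$$

Conversely, along any sequence of grids with $\rho\to1$, the increments of $z_k$ tend to zero uniformly, so $z_{k+1}/z_k\to1$ uniformly. Cauchy–Schwarz then gives the matching lower bound. □

### B.6 Proof of Proposition 2

The last step outputs $\hat a$. Hence $T_{K-1}g=m_{K-1}$ and

$$f_{K-1}=(1+\tau)\,m_{K-1}/u_{K-1}. \tag{22}$$

**(a)** We choose the grid backwards. With $t_{k+1},\dots,t_K$ fixed, $s_k$ is continuous in $t_k$ and vanishes at $t_k=0$. It tends to $s_{k+1}$ as $t_k\uparrow t_{k+1}$. For $k=K-1$ this follows from (22), and for smaller $k$ from $T_k\to I$. By the intermediate value theorem we can arrange $s_k=k/K$ for every $k$. Since $u_k\le1+\tau$, (7) gives $1-\rho\le\tau/K$.

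**(b)** For $K=1$ the claim follows from Theorem 2, so let $K\ge2$. Let $v=\mathbb E_q[g(a)e_a]$, and let $\bar e$ be the mean embedding. Expanding (1) at $\beta=0$ gives

$$m_k=\beta_{t_k}m'+O(\beta_{t_k}^2),\qquad m'(x)=2\langle e_x-\bar e,v\rangle.$$

Since $\mathbb E_q[gm']=2\|v\|^2>0$, we can normalize $\bar m=m'/\|m'\|_0$.

Put $\alpha=\pi/2K$, and choose $\beta_{t_k}=\tan(k\alpha)/(\sqrt\tau\|m'\|_0)$ for $k<K$. As $\tau\to\infty$, we have $p_k\to p_0$ and $\sqrt\tau\,m_k\to\tan(k\alpha)\,\bar m$ for $k<K$. The rates are bounded near time zero, so $T_k\to I$ for $k\le K-2$.

By (22), $f_{K-1}/\sqrt\tau\to c_{K-1}\bar m$ with $c_{K-1}=\cos\alpha\cos((K-1)\alpha)$. Passing to the limit in (6) gives $f_k/\sqrt\tau\to c_k\bar m$, where $c_k/c_{k+1}$ is the factor (21). Thus $c_0=\cos^K\alpha$, and (16) gives $\liminf\rho\ge\cos^{2K}\alpha$. Theorem 2 gives the upper bound. □

### B.7 Proof of Theorem 4

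Write $u(\kappa)=1+\tau\kappa^2$, $h_k=\kappa_{k+1}-\kappa_k$ and $\gamma_k=\int_{\kappa_k}^{\kappa_{k+1}}\Gamma$. Constants may depend on $\tau$ and on the flux.

**Step 1: a scalar recursion.** By symmetry, $T_k$ is a convolution on the group $\{\pm1\}^D$, so $T_kg=\lambda_kg$. Here $(1-\lambda_k)/2$ is the probability that the first bit of the conditional chain differs at times $\kappa_k$ and $\kappa_{k+1}$. The expected number of flips of this bit in between is $\gamma_k/2$. Therefore

$$0\le1-\lambda_k\le\gamma_k. \tag{23}$$

For the last step this follows by a limit, since the chain converges in probability to $a$.

On any interval $[0,1-\eta]$ the rates are bounded, and the gap $\gamma_k-(1-\lambda_k)$ comes from steps with at least two jumps, so it is $O_\eta(h_k^2)$. Near $\kappa=1$ the gap is at most $\gamma_k$, and $\Gamma$ is integrable. Hence the sum of the gaps over steps of length at most $h$ tends to zero with $h$.

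By (17) and (20),

$$s_{k+1}-s_k=\chi_ks_{k+1},\qquad\chi_k=\frac{h_k+(1-\lambda_k)\kappa_k}{\kappa_{k+1}u_k}\ge\frac{h_k}{1+\tau}. \tag{24}$$

**Step 2: the continuous limit.** Define

$$s(\kappa)=\exp\Big(-\int_\kappa^1\frac{1/v+\Gamma(v)}{u(v)}\,dv\Big)=\kappa\sqrt{\frac{1+\tau}{u(\kappa)}}\;e^{-A(\kappa)}.$$

This function increases continuously and strictly from $0$ to $1$.

Fix $\eta>0$, and consider indices $k$ with $\kappa_k\ge\eta$ and $\max_{j\ge k}h_j\le h$. As $h\to0$, Step 1 gives $\max_{j\ge k}\chi_j\to0$ and $\sum_{j\ge k}\chi_j=-\log s(\kappa_k)+o(1)$. Since $s_k=\prod_{j\ge k}(1-\chi_j)$,

$$s_k=s(\kappa_k)+o(1), \tag{25}$$

uniformly over such indices and grids.

Let $\mathcal L=\int_0^1\sqrt u\,ds$. Integration by parts gives

$$\mathcal L\sin\phi=\sqrt\tau-\int_0^1\frac{\tau^{3/2}\kappa^2}{u(\kappa)}e^{-A(\kappa)}d\kappa.$$

This equals the right side of (10), because $\int_0^1\tau^{3/2}\kappa^2/u\,d\kappa=\sqrt\tau-\phi$. By (7), it remains to show that $K\inf\sum_ku_k\Delta_k^2\to\mathcal L^2$, where the infimum is over grids.

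**Step 3: upper bound.** Choose the grid that divides $\int\sqrt u\,ds$ into $K$ equal parts. Its mesh tends to zero. For $\kappa_k\ge\eta$, equations (23)–(25) give

$$0\le\Delta_k\le(1+o(1))\big(s(\kappa_{k+1})-s(\kappa_k)\big),$$

so $u_k\Delta_k^2\le(1+o(1))\mathcal L^2/K^2$.

For the remaining steps, (18) gives $|c_{k+1}|\le\sqrt{1+\tau}$. Hence $|\Delta_k|=O(h_k+\kappa_k\gamma_k)$ by (17), (20) and (23). Since $s'(v)\ge e^{-A(0)}(1+v\Gamma(v))/(1+\tau)$, this is $O(1/K)$. There are $1+O(Ks(\eta))$ such steps. Thus

$$\limsup_{K\to\infty} K\sum_ku_k\Delta_k^2\le\mathcal L^2+O(s(\eta)),$$

and we let $\eta\to0$.

**Step 4: lower bound.** By Step 3, it suffices to consider grids with $\Delta:=\max_k|\Delta_k|\to0$. Let $k_0$ be the largest index with $s_{k_0}<\sqrt\Delta$. For $k\ge k_0$, (24) gives $h_k\le(1+\tau)\sqrt\Delta$.

If $\kappa_{k_0}\ge\eta>0$ along a subsequence, then (25) gives $s_{k_0}\ge s(\eta)-o(1)$, a contradiction. So $\kappa_{k_0}\to0$, and the whole mesh tends to zero. For any $\eta>0$, Cauchy–Schwarz, summation by parts and (25) now give

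$$K\sum_ku_k\Delta_k^2\ge\Big(\sum_{k:\,\kappa_k\ge\eta}\sqrt{u_k}\,\Delta_k\Big)^2\longrightarrow\Big(\int_\eta^1\sqrt u\,ds\Big)^2.$$

Letting $\eta\to0$ completes the proof. □

### B.8 Proof of Corollary 2

**(a)** Let $H(x)$ be the Hamming distance from $x$ to $a$. Its mean under (9) is $D(1-\kappa)/2$, so

$$\sum_{x,y}\big(H(x)-H(y)\big)J_\kappa(x,y\mid a)=D/2.$$

Also $\|x-y\|^2\ge4(H(x)-H(y))$, with equality exactly when the jump only corrects wrong bits. Thus $\Gamma\ge1$, with equality when all jumps are of this kind.

The measures $\mu_\kappa$ and $\nu_\kappa$ are uniform on each level of $H$, and $\mu_\kappa$ lives on higher levels than $\nu_\kappa$. Given any coupling, keep the joint law of the two levels, draw $x$ uniformly from the higher one, and correct a uniformly random set of wrong bits of the required size. This is again a coupling of $\mu_\kappa$ and $\nu_\kappa$. It is strictly cheaper unless the original coupling only corrected wrong bits. So every TO flux has $\Gamma\equiv1$, and a symmetric one minimizes (10).

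Substituting $\sqrt\tau\kappa=\tan\psi$ gives $A=(\phi-\psi)/\tan\phi$. Using $1-e^{-A}\le A$,

$$(L_{\rm TO}-\phi)\tan\phi\le\int_0^\phi(\phi-\psi)\tan^2\psi\,d\psi=\int_0^\phi(\tan\psi-\psi)\,d\psi.$$

Write $\tan\phi=\sum_{j\ge1}b_j\phi^{2j-1}$, where all $b_j>0$ and $(b_1,b_2,b_3)=(1,\frac13,\frac2{15})$. The last integral equals $\sum_{j\ge2}b_j\phi^{2j}/(2j)$. Since $\frac1{2j}<\frac2{15}$ for $j\ge4$, it exceeds $\frac2{15}\phi\tan\phi$ by at most

$$\phi^2\Big(-\frac2{15}+\frac{7}{180}\phi^2+\frac1{225}\phi^4\Big).$$

This is negative because $\phi^2<2.5$. Hence $L_{\rm TO}\le\frac{17}{15}\phi$, and $(17/15)^2<1.29$.

**(b)** Put $z_j=x_ja_j$. Under (9) these are independent signs with mean $\kappa$, and

$$\partial_\kappa\log p_\kappa(x\mid a)=\frac{\sum_j(z_j-\kappa)}{1-\kappa^2}.$$

By symmetry, $\Gamma=2\sum_{x_1\ne y_1}J_\kappa(x,y\mid a)$.

Let $z'$ be an independent copy of $z$, and let $Z=\sum_{j\ge2}(z_j'-z_j)$. This variable is symmetric, with variance $2(D-1)(1-\kappa^2)$. Since $\Pr(z_1\ne z_1')=(1-\kappa^2)/2$,

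$$\Gamma_{\rm KO}=\frac2{1-\kappa^2}\,\mathbb E\Big[\mathbf 1_{z_1\ne z_1'}\Big[\sum_j(z'_j-z_j)\Big]_+\Big]=\tfrac12\,\mathbb E|2+Z|\le\sqrt{(D+1)/2}.$$

The central limit theorem, with uniform integrability from the second moments, gives $\Gamma_{\rm KO}\sim\sqrt{D(1-\kappa^2)/\pi}$.

In the same way, $\mu_\kappa$ and $\nu_\kappa$ both give the set $\{z_1=\pm1\}$ a mass asymptotic to $\frac{1\pm\kappa}2\sqrt{D/(2\pi(1-\kappa^2))}$. The product flux therefore has $\Gamma\sim\sqrt{D(1-\kappa^2)/2\pi}$. Its $\Gamma$ is integrable, because $\Gamma\le2\|\mu_\kappa\|_1\le\sqrt{D/(1-\kappa^2)}$.

For both fluxes, Fatou's lemma gives $A(\kappa)\to\infty$ for every $\kappa<1$. Dominated convergence in (10) gives $L\to\sqrt\tau=\tan\phi$.

**(c)** For the lower bound, take $\tau=\sqrt D$. For $\kappa\le\frac12$ we have $A(\kappa)\ge(1+\tau)^{-1}\int_{1/2}^1\Gamma_{\rm KO}$, which stays bounded away from zero by Fatou's lemma. Restricting (10) to $[\frac14,\frac12]$ gives $L_{\rm KO}=\Omega(D^{1/4})$, while $L_{\rm TO}<2$.

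For the upper bound, if $\tau\le1$ then $L_{\rm KO}/L_{\rm TO}\le\tan\phi/\phi\le4/\pi$. If $\tau\ge1$, use $A(\kappa)\le\sqrt D/(\tau\kappa)$ and $1-e^{-A}\le\sqrt A$ in (10). This gives $L_{\rm KO}\le\phi+2D^{1/4}$, while $L_{\rm TO}\ge\pi/4$. □
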